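\documentclass[11pt,titlepage]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\noin}{\noindent}
\newcommand{\tb}{\textbf}
\newcommand{\vs}{\vskip 3mm}
\newcommand{\pend}{\hfill$\blacksquare$}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\TR}{T^*_{RD}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{titlepage}
\begin{center}
\vspace*{1cm}
{\Large How deep is the regression depth median?}\\[4ex]
{\small Claude. Autonomous unpublished manuscript}
\end{center}
\vspace{0.4cm}
\noin{\large Abstract}
\vs
{\small
\noin
The regression depth of Rousseeuw and Hubert (1999) can have several
maximizers, and the regression median $\TR$ is usually defined as their
average. The average need not be a maximizer. In a four-point example of
Zuo (2020) its depth is zero. This article determines how much depth can be
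lost.
\vs
Consider $n$ observations in general position and $p\ge2$ regression
parameters. Count depth in observations, let $k^*$ be its maximum, and put
$\Delta=(n+p)/2-k^*$. We prove that $\TR$ has depth at least $n/2-p\Delta$,
and that the factor $p$ cannot be lowered. In simple regression the depth of
$\TR$ is at least $n/6-2$, and the constant $1/6$ is optimal. For every
$p\ge3$ there are arbitrarily large samples, with $k^*$ about $(p-1)n/(2p)$,
for which $\TR$ lies strictly above every observation.
\vs
We then solve the same problem over all regression, scale and affine
equivariant estimators. For $n\ge p^2$ there is such an estimator whose depth
is always at least $\max\{n/(p+1),\,n/2-(p-1)\Delta\}$. For fixed $p$ and
$n\to\infty$, no equivariant estimator can guarantee a larger fraction. Thus
equivariance costs at most one observation in simple regression, while for
$p\ge3$ it can reduce the depth from about $(p-1)n/(2p)$ to about $n/(p+1)$.

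\bigskip
\noin\tb{Key words and phrases:} regression depth, regression median,
maximum depth estimator, non-uniqueness, equivariance.

\bigskip
\noin\tb{Running title:} Depth of the regression depth median.
}
\end{titlepage}

\section{Introduction}

Rousseeuw and Hubert (1999) (RH99) introduced regression depth (RD) to rank
the candidate fits of a linear model. A fit of maximum depth plays the role
of a median. With $n$ observations and $p$ parameters, some fit has depth at
least $n/(p+1)$. This was proved for $p=2$ in RH99, and for all $p$ by Amenta
et al.\ (2000) and Mizera (2002). Other proofs are in Karasev (2008) and
Schnider and Sober\'on (2023). The robustness of deepest fits was studied by
Van Aelst and Rousseeuw (2000), Van Aelst et al.\ (2002) and Zuo (2020) (Z20).
\vs
An estimator has to return one fit, and depth is integer valued, so ties must
be resolved. The usual convention is to average the deepest fits (Van Aelst
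et al., 2002; Z20). This gives a single-valued, equivariant estimator $\TR$.
For halfspace depth in the location problem the same convention is harmless,
because the deepest points form a convex set. The deepest regression fits do
not.
\vs
Zuo (2019) observed that their average may fail to be deepest. Z20 keeps
separate symbols for a deepest fit and for $\TR$ for this reason, and gives
four points in the plane for which $\TR$ has depth zero. These examples leave
open whether the loss is a small-sample accident. To our knowledge, no
general lower bound on the depth of $\TR$ has been given. In particular, the
bound $n/(p+1)$ is a statement about the fits being averaged, and says
nothing about the estimator that is reported.
\vs
This raises two questions. \emph{How shallow can the regression median be?}
And \emph{would another equivariant way of resolving ties do better?} We
answer both for samples in general position. Suppose that the maximum depth
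is at least a fraction $\delta<1/2$ of the sample. For fixed $p$ and
$n\to\infty$, the worst-case depth of $\TR$, as a fraction of the sample, is
exactly
\[
\max\{\tfrac16,\ \tfrac12-2(\tfrac12-\delta)\}\quad(p=2),\qquad
\max\{0,\ \tfrac12-p(\tfrac12-\delta)\}\quad(p\ge3).
\]
The best worst-case depth of an equivariant estimator is exactly
\[
\max\{\tfrac1{p+1},\ \tfrac12-(p-1)(\tfrac12-\delta)\}\qquad(p\ge2).
\]
Hence $\TR$ misses the bound $n/(p+1)$ in every dimension $p\ge2$, although
another equivariant estimator meets it. For $p\ge3$, no equivariant estimator
is always close to deepest.
\vs
Throughout, the model is
\begin{equation}
y=w^{\top}\beta+e,\qquad w=(1,x^{\top})^{\top},\quad x\in\R^{p-1},\quad
\beta\in\R^p,\quad p\ge2 .
\end{equation}
All results are deterministic, and nothing is assumed about the errors.
\vs
Section 2 recalls regression depth, the regression median and equivariance.
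Section 3 gives the two finite-sample lower bounds. Section 4 shows that they
are sharp and derives the formulas above. Section 5 contains concluding
remarks. The longer proofs are in the Appendix.

\section{Regression depth and the regression median}

\subsection{Regression depth}

Let $Z^n=\{(x_i,y_i): i=1,\dots,n\}$ be a sample with $n\ge p+1$, and put
$w_i=(1,x_i^{\top})^{\top}$. A \emph{fit} $\beta\in\R^p$ is identified with
the hyperplane $y=w^{\top}\beta$. Its residuals are
$r_i(\beta)=y_i-w_i^{\top}\beta$, and $z(\beta)$ is the number of them that
vanish. The sample is \emph{in general position} (IGP) if any $p$ of the
$w_i$ are linearly independent and $z(\beta)\le p$ for every $\beta$.
\vs
\noin\tb{Definition 2.1} [RH99] For a fit $\beta$ and a direction
$f\in\R^p\setminus\{0\}$, let
\[
N(\beta,f)=\#\{i:\ r_i(\beta)\,w_i^{\top}f\le0\}.
\]
The \emph{depth} of $\beta$ is $d(\beta)=\min_f N(\beta,f)$, and
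$\RD(\beta,Z^n)=d(\beta)/n$.
\vs
Here $N(\beta,f)$ counts the observations met when $\beta$ is tilted to a
vertical position through the fits $\beta-tf$, $t\ge0$. We say that $f$
\emph{counts} those observations.

Call $f$ \emph{regular} if $w_i^{\top}f\ne0$ for all $i$, and then write
$\sigma_i(f)=\sgn(w_i^{\top}f)$. The regular directions form finitely many
open cones, on each of which all the $\sigma_i$ are constant. Since $N$ is
upper semicontinuous, the minimum in Definition 2.1 is attained at a regular
direction. For the same reason, in an IGP sample some deepest fit passes
through $p$ observations. We put
\begin{equation}
k^*=k^*(Z^n)=\max_{\beta}d(\beta),\qquad \Delta=\frac{n+p}{2}-k^* .
\end{equation}
For IGP samples $\Delta\ge0$ (RH99; see also (\ref{dU}) below).

\subsection{The regression median and equivariance}

\noin\tb{Definition 2.2} For an IGP sample, the \emph{regression median}
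$\TR$ is the average of the deepest fits that pass through $p$ observations.
\vs
This is the convention used in the Appendix of Z20. Most of our results do not
depend on it, as will be indicated.

Let $\mathcal G$ be the group of maps
\[
g(x,y)=(Ax+c,\ \lambda y+w^{\top}b),\qquad \det A\ne0,\quad \lambda\ne0 .
\]
Each $g$ sends fits to fits, by an affine map of $\R^p$, and preserves depth
and general position.
\vs
\noin\tb{Definition 2.3} An estimator $T$, defined on unordered IGP samples,
is \emph{equivariant} if $T(gZ^n)=gT(Z^n)$ for all $g\in\mathcal G$.
\vs
This combines the regression, scale and affine equivariance of Rousseeuw and
Leroy (1987). The estimator $\TR$ is equivariant.

\section{Lower bounds for the depth of single-valued medians}

\subsection{A preliminary lemma}

It is convenient to measure how far the residual signs are from being
balanced. Let $\psi:\R\to[-1,1]$ be odd and nondecreasing. For regular $f$,
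put
\[
S_\psi(\beta,f)=\sum_{i=1}^n\psi(r_i(\beta))\,\sigma_i(f),\qquad
U_\psi(\beta)=\max_{f\ \mathrm{regular}}S_\psi(\beta,f).
\]
As $S_\psi(\beta,-f)=-S_\psi(\beta,f)$, we have $U_\psi\ge0$. We drop the
subscript when $\psi=\sgn$, with $\sgn0=0$. Then
$2N(\beta,f)=n+z(\beta)-S(\beta,f)$, so
\begin{equation}
d(\beta)=\frac{n+z(\beta)-U(\beta)}{2}. \label{dU}
\end{equation}
In particular, every deepest fit $\beta^*$ of an IGP sample satisfies
\begin{equation}
U(\beta^*)\le2\Delta. \label{Ustar}
\end{equation}

\noin\tb{Lemma 3.1} Let $\beta\ne\beta'$ be two fits for any sample.
\begin{itemize}
\item[(a)] $\sum_i|\psi(r_i(\beta'))-\psi(r_i(\beta))|\le
U_\psi(\beta)+U_\psi(\beta')$.
\item[(b)] Suppose that $\beta-\beta'$ is a positive combination of regular
directions $f_1,\dots,f_q$, where $q\le p$ and
$S_\psi(\beta,f_j)=U_\psi(\beta)$ for all $j$. Then
$U_\psi(\beta)\le(p-1)U_\psi(\beta')$.
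\end{itemize}

\noin\tb{Proof:} Put $D_i=\psi(r_i(\beta'))-\psi(r_i(\beta))$. Since
$r_i(\beta')-r_i(\beta)=w_i^{\top}(\beta-\beta')$, a nonzero $D_i$ has the
same sign as $w_i^{\top}(\beta-\beta')$.

(a) For a regular $f$ close to $\beta-\beta'$,
\[
\sum_i|D_i|=\sum_iD_i\sigma_i(f)=S_\psi(\beta',f)+S_\psi(\beta,-f)
\le U_\psi(\beta')+U_\psi(\beta).
\]

(b) If $D_i\ne0$, then $\sigma_i(f_j)=\sgn D_i$ for at least one $j$. Hence
$\sum_jD_i\sigma_i(f_j)\ge-(q-2)|D_i|$. Summing over $i$ gives
\[
qU_\psi(\beta')\ \ge\ \sum_jS_\psi(\beta',f_j)\ \ge\
qU_\psi(\beta)-(q-2)\sum_i|D_i| .
\]
For $q\le2$ this yields $U_\psi(\beta)\le U_\psi(\beta')$. For $q\ge3$,
inserting (a) yields $2U_\psi(\beta)\le(2q-2)U_\psi(\beta')$. \pend
\vs
\noin\tb{Remark 3.1} For $p=2$, part (b) is a version of the wedge lemma that
van Kreveld et al.\ (2008) use to compute deepest lines.

\subsection{The depth of the average}

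Regression depth is not quasi-concave. The next result shows that $U$ is
nevertheless quasi-convex up to the factor $p$.
\vs
\noin\tb{Proposition 3.1}
\begin{itemize}
\item[(A)] For any sample, if $\beta$ is a convex combination of fits that
all satisfy $U\le u$, then $U(\beta)\le pu$.
\item[(B)] For an IGP sample, every convex combination $\beta$ of deepest
fits, and in particular $\TR$, satisfies
\begin{equation}
d(\beta)\ \ge\ \frac n2-p\Delta . \label{avg}
\end{equation}
For $p=2$ this gives $d(\beta)\ge2k^*-n/2-2\ge n/6-2$.
\end{itemize}

\noin\tb{Proof:} (A) Let $P$ be the convex hull of finitely many fits with
$U\le u$, and let $\beta\in P$. Choose a regular $f$ with
$S(\beta,f)=U(\beta)$. Each term $\sgn(r_i(\beta-tf))\sigma_i(f)$ is
nondecreasing in $t$. Let $\tilde\beta$ be the last point of $P$ on the ray
$\beta-tf$, $t\ge0$. Then $U(\beta)\le S(\tilde\beta,f)$.

The point $\tilde\beta$ lies in a face of $P$ of dimension at most $p-1$. By
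Carath\'eodory's theorem it is a convex combination of vertices
$\beta_1,\dots,\beta_q$ of $P$, with $q\le p$. Put
$t_{ij}=\sgn(r_i(\beta_j))\sigma_i(f)$. Residuals are affine in the fit, so
\[
\sgn(r_i(\tilde\beta))\sigma_i(f)\ \le\ \max_jt_{ij}\ \le\
\frac1q\sum_jt_{ij}+\frac1q\sum_{j<k}|t_{ij}-t_{ik}| .
\]
Sum over $i$ and apply Lemma 3.1(a) to each pair $\beta_j,\beta_k$. This gives
\[
U(\beta)\le u+\frac1q\binom q2\,2u=qu\le pu .
\]

(B) By (\ref{Ustar}) and (A), $U(\beta)\le2p\Delta$. Now (\ref{avg}) follows
from (\ref{dU}). For $p=2$ we also use $k^*\ge n/3$ (RH99). \pend
\vs
\noin\tb{Remarks 3.2}
\begin{itemize}
\item[(1)] The example in Z20 has $n=4$, $p=2$, $k^*=2$ and $d(\TR)=0$. It
attains equality in (\ref{avg}). By (B), no IGP example with $p=2$, $n\ge13$
and $d(\TR)=0$ exists.
\item[(2)] If $p$ is fixed and $k^*/n\to1/2$, then (\ref{avg}) gives
$\RD(\TR,Z^n)\to1/2$. No other property of the samples, beyond general
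position, is needed.
\end{itemize}

\subsection{An equivariant estimator with a better guarantee}

An equivariant estimator must return a fit that is fixed by every symmetry of
the sample. The task is therefore to find a deep fit among the fixed ones.
\vs
\noin\tb{Proposition 3.2} Let $n\ge p^2$. There is an equivariant estimator
$T^{\circ}$ such that, for every IGP sample,
\begin{equation}
d(T^{\circ})\ \ge\ \max\Big\{\frac{n}{p+1},\ \frac n2-(p-1)\Delta\Big\}.
\label{equi}
\end{equation}
For $p=2$ this gives $d(T^{\circ})\ge k^*-1$.
\vs
\noin\tb{Proof:} See the Appendix. \pend
\vs
\noin\tb{Remarks 3.3}
\begin{itemize}
\item[(1)] The proof uses a fixed point theorem, as do the proofs of
$k^*\ge n/(p+1)$ in Amenta et al.\ (2000) and Mizera (2002). The additional
points are that the fit is invariant under the symmetries of the sample, and
that its depth is compared with $k^*$.
\item[(2)] This is an existence result. We do not claim that $T^{\circ}$ is
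continuous or that it can be computed quickly.
\end{itemize}

\section{Sharpness of the lower bounds}

In simple regression, three groups of observations show that (\ref{avg}) is
sharp to within one observation.
\vs
\noin\tb{Proposition 4.1} Let $p=2$, let $l\ge m\ge1$ be integers, and put
$n=4m+2l+2$. There is an IGP sample with
\[
k^*=\frac n2-m+1\qquad\text{and}\qquad
d(\TR)\le\frac n2-2m+1=\frac n2-2\Delta+1 .
\]
For $l=m$ this gives $d(\TR)\le n/6+5/3$.
\vs
\noin\tb{Proof:} See the Appendix. \pend
\vs
For $p\ge3$, one family of samples serves for both (\ref{avg}) and
(\ref{equi}). Take a pyramid with $p$ sloping faces and place the
observations close to its $p$ sloping edges, some distance below the apex.
Each face contains $p-1$ of these edges and is a deep fit. The average of the
faces is the horizontal hyperplane through the apex, which lies above all
these observations. Further observations, placed above and below the apex,
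raise the maximum depth towards $n/2$.
\vs
\noin\tb{Proposition 4.2} Let $p\ge3$, let $m\ge6p$ and $l\ge0$ be integers,
and put $n=2p(m+l)$. There is an IGP sample with the following properties.
\begin{itemize}
\item[(A)] $k^*\ge n/2-m-p+1$.
\item[(B)] $d(\TR)\le n/2-pm$. If $l=0$, then $\TR$ lies strictly above every
observation. The same holds for every equivariant estimator whose value is a
convex combination of deepest fits.
\item[(C)] Every equivariant estimator $T$ satisfies
\[
d(T)\le\max\Big\{\frac n{p+1},\ \frac n2-(p-1)m\Big\}+2p .
\]
\end{itemize}

\noin\tb{Proof:} See the Appendix. \pend
\vs
We can now compute the worst cases. For fixed $p$, an estimator $T$ and
$0\le\delta<1/2$, define the \emph{guaranteed depth}
\[
\mathrm{GD}(T,\delta)=\liminf_{n\to\infty}\ \inf\big\{\RD(T(Z^n),Z^n):\
Z^n\text{ is IGP and }k^*(Z^n)\ge\delta n\big\}.
\]

\noin\tb{Proposition 4.3} For all $0\le\delta<1/2$,
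\begin{align*}
\mathrm{(A)}\quad&\mathrm{GD}(\TR,\delta)=
\begin{cases}
\max\{\frac16,\ \frac12-2(\frac12-\delta)\}, & p=2,\\[1ex]
\max\{0,\ \frac12-p(\frac12-\delta)\}, & p\ge3;
\end{cases}\\[1ex]
\mathrm{(B)}\quad&\max_{T\ \mathrm{equivariant}}\mathrm{GD}(T,\delta)
=\mathrm{GD}(T^{\circ},\delta)
=\max\big\{\tfrac1{p+1},\ \tfrac12-(p-1)(\tfrac12-\delta)\big\}.
\end{align*}

\noin\tb{Proof:} If $k^*\ge\delta n$, then $\Delta\le(1/2-\delta)n+p/2$. The
lower bounds therefore follow from Propositions 3.1 and 3.2.

For the upper bounds, first let $p\ge3$ and let $n$ be a large multiple of
$2p$. Apply Proposition 4.2 with
\[
m=\min\Big\{\frac n{2p},\ \big\lfloor(\tfrac12-\delta)n\big\rfloor-p\Big\},
\qquad l=\frac n{2p}-m .
\]
Then $k^*\ge\delta n$ and $m/n\to\min\{1/(2p),\,1/2-\delta\}$. Parts (B) and
(C) of that proposition give the two upper bounds. In the second we use
$\frac12-\frac{p-1}{2p}\le\frac1{p+1}$.

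For $p=2$, let $n\equiv2\pmod 6$ be large and apply Proposition 4.1 with
\[
m=\min\big\{(n-2)/6,\ \lfloor(\tfrac12-\delta)n\rfloor\big\},\qquad
l=n/2-1-2m .
\]
Then $k^*\ge\delta n$ and $k^*/n\to\max\{1/3,\delta\}$. The bound on $d(\TR)$
gives (A). The trivial bound $d(T)\le k^*$ gives (B). \pend
\vs
Table 1 evaluates these formulas. With ten parameters, a sample that admits a
fit of depth close to $45\%$ can still have a regression median of depth
zero.

\begin{table}[h!]
\centering
\caption{Guaranteed depth, in percent, of $\TR$ (first entry) and of the best
equivariant estimator (second entry).}
\vs
\begin{tabular}{ccccc}
$\delta$ & $1/3$ & $0.40$ & $0.45$ & $0.48$\\
\hline
$p=2$  & 16.7 / 33.3 & 30 / 40  & 40 / 45 & 46 / 48\\
$p=3$  & 0 / 25      & 20 / 30  & 35 / 40 & 44 / 46\\
$p=5$  & 0 / 16.7    & 0 / 16.7 & 25 / 30 & 40 / 42\\
$p=10$ & 0 / 9.1     & 0 / 9.1  & 0 / 9.1 & 30 / 32\\
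\hline
\end{tabular}
\end{table}

\section{Concluding remarks}

\noin(I) \tb{Comparison with earlier results.} Zuo (2019) and Z20 showed by
example that averaging can lose depth. Proposition 4.3 gives the exact
asymptotic worst case in every dimension and at every level $\delta<1/2$. For
$p\ge3$, the level above which $\TR$ is guaranteed a positive fraction of
depth is exactly $(p-1)/(2p)$.
\vs
\noin(II) \tb{Depth versus breakdown.} If all deepest fits stay in a ball
under contamination, so does their average. Lower bounds on the breakdown
point that are proved for all deepest fits therefore remain valid for $\TR$.
What averaging can destroy is the quality of the fit. The depth $k^*$ should
not be reported as the depth of $\TR$ without computing the latter.
\vs
\noin(III) \tb{The role of symmetry.} The failure of $\TR$ is not confined to
exactly symmetric samples. Under a small perturbation of an IGP sample, the
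same $p$-tuples of observations give deepest fits, and $\TR$ moves
continuously. Hence the conclusions about $\TR$ in Propositions 4.1 and 4.2
hold on open sets of samples.

Proposition 4.2(C) does use symmetry. At samples with no symmetry, an
equivariant estimator is free to select one deepest fit. If the estimator is
continuous at the symmetric sample, however, then (C) persists on a
neighborhood of it, by upper semicontinuity of $N$. Choosing a deepest fit at
random avoids the loss, and is equivariant in distribution.
\vs
\noin(IV) \tb{The location counterpart.} The deepest region for halfspace
depth is convex, so its centroid is both affine equivariant and deepest
(Donoho and Gasko, 1992). By Proposition 4.2, these two properties are
incompatible in regression when $p\ge3$. By Proposition 3.2, they are
compatible to within one observation when $p=2$.
\vs
\noin(V) \tb{Computation.} The proof of Proposition 3.2 does not provide an
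efficient algorithm. We do not know whether an equivariant estimator
satisfying (\ref{equi}) can be computed in time polynomial in $n$ and $p$.

\section*{Appendix}

\noin\tb{Proof of Proposition 3.2}
\vs
\noin\tb{(i) Reduction to fixed fits.} For an IGP sample, let
$G=\{g\in\mathcal G: gZ^n=Z^n\}$. The observations affinely span $\R^p$, so
$g\in G$ is determined by the permutation it induces, and $G$ is finite.

It suffices to find a $G$-fixed fit satisfying (\ref{equi}). Indeed, choose
one sample $Z_0$ in each $\mathcal G$-orbit, choose such a fit $\beta_0$ for
it, and put $T^{\circ}(gZ_0)=g\beta_0$. This is well defined, because
$\beta_0$ is fixed by the stabilizer of $Z_0$, and it is equivariant.

The average of any $G$-orbit of fits is fixed. After subtracting it from the
responses, we may assume that the fit $0$ is fixed. Each $g\in G$ then has
the form $(x,y)\mapsto(Ax+c,\lambda y)$, with $\lambda=\pm1$ since $G$ is
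finite. It acts linearly on fits, and we let it act on directions in the same
way. Up to a permutation of the observations, $g$ multiplies both
$r_i(\beta)$ and $w_i^{\top}f$ by $\lambda$. Since $\psi$ is odd,
\begin{equation}
S_\psi(g\beta,gf)=S_\psi(\beta,f). \label{inv}
\end{equation}
Let $F\subset\R^p$ be the subspace of $G$-fixed vectors.
\vs
\noin\tb{(ii) A fixed point.} Let $\beta^*$ be a deepest fit. Take
$\eps\in(0,1)$ smaller than every nonzero $|r_i(\beta^*)|$, and let
$\psi(t)=\max\{-1,\min\{1,t/\eps\}\}$. Then
$U_\psi(\beta^*)=U(\beta^*)\le2\Delta$. For each fit put
\[
V(\beta)=\{f\text{ regular}:\ S_\psi(\beta,f)=U_\psi(\beta)\}.
\]
This is a nonempty union of cones of regular directions, and so it is open.

Choose one vector $f_C$ in each such cone $C$, and let
$\bar f_C=|G|^{-1}\sum_{g\in G}gf_C\in F$. For $\beta\in F$ put
\[
\Gamma(\beta)=\conv\{\bar f_C:\ C\subset V(\beta)\}.
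\]
By (\ref{inv}), $V(\beta)$ is $G$-invariant, so
$\Gamma(\beta)\subset\conv V(\beta)$. The correspondence $\Gamma$ has a
closed graph, because the finitely many functions $S_\psi(\cdot,f_C)$ are
continuous.

Any $p$ of the $w_i$ are linearly independent. By compactness there is
$c_0>0$ such that, for every unit vector $u$, we have $|w_i^{\top}u|\ge c_0$
for all but at most $p-1$ indices. Put $\rho=(1+\max_i|y_i|)/c_0$. If
$\|\beta\|=\rho$, then
\begin{equation}
\psi(r_i(\beta))=-\sgn(w_i^{\top}\beta)\ne0\quad
\text{for at least $n-p+1$ indices $i$.} \label{far}
\end{equation}

Let $K$ be the closed ball of radius $\rho$ in $F$, let $\pi$ be the nearest
point projection onto $K$, and let $Q$ be the convex hull of all the
$\bar f_C$. The correspondence
\[
(\beta,v)\mapsto\{\pi(\beta+v)\}\times\Gamma(\beta)
\]
on the compact convex set $K\times Q$ has a closed graph and nonempty convex
values. By the theorem of Kakutani (1941) it has a fixed point
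$(\beta_\eps,v)$. Thus $v\in\conv V(\beta_\eps)$, and either $v=0$, or
$\|\beta_\eps\|=\rho$ and $v$ is a positive multiple of $\beta_\eps$.

Suppose the second alternative holds. By Carath\'eodory's theorem for cones,
$\beta_\eps$ is a positive combination of $q\le p$ directions
$f_j\in V(\beta_\eps)$. For each index $i$ in (\ref{far}), at least one $f_j$
has $\psi(r_i(\beta_\eps))\sigma_i(f_j)=-1$. Averaging over $j$ gives
\[
U_\psi(\beta_\eps)\le n-2(n-p+1)/p .
\]
On the other hand, a regular direction close to $-\beta_\eps$ gives
$U_\psi(\beta_\eps)\ge n-2(p-1)$. Together these force $n\le p^2-1$, which is
excluded. Therefore
\[
0\in\conv V(\beta_\eps).
\]

\noin\tb{(iii) The two bounds.} Write $0$ as a positive combination of
$q\le p+1$ directions $f_j\in V(\beta_\eps)$. For each $i$ the signs $\sigma_i(f_j)$ are not all equal, so
$|\sum_j\sigma_i(f_j)|\le q-2$. Averaging over $j$ gives
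\begin{equation}
U_\psi(\beta_\eps)\le\frac{q-2}{q}\,n\le\frac{p-1}{p+1}\,n . \label{b1}
\end{equation}
Next, $\conv V(\beta_\eps)$ is open and contains $0$. Hence every nonzero
vector is a positive combination of at most $p$ directions in
$V(\beta_\eps)$. Apply this to $\beta_\eps-\beta^*$ and use Lemma 3.1(b). We
get
\begin{equation}
U_\psi(\beta_\eps)\le(p-1)U_\psi(\beta^*)\le2(p-1)\Delta , \label{b2}
\end{equation}
which also holds trivially if $\beta_\eps=\beta^*$.

The ball $K$ does not depend on $\eps$. Along a sequence $\eps\to0$, we may
assume that $\beta_\eps\to\beta_0\in F$ and
$\psi(r_i(\beta_\eps))\to u_i\in[-1,1]$. Here $u_i=\sgn r_i(\beta_0)$
whenever $r_i(\beta_0)\ne0$. Zero residuals are always counted, so for every
regular $f$,
\[
N(\beta_0,f)\ \ge\ \frac12\sum_i\big(1-u_i\sigma_i(f)\big)\ \ge\
\frac12\Big(n-\limsup U_\psi(\beta_\eps)\Big).
\]
By (\ref{b1}) and (\ref{b2}), the fixed fit $\beta_0$ satisfies
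(\ref{equi}). \pend
\vs\vs
The two remaining proofs use the following observation. Suppose that, in an
IGP sample, two directions have strictly opposite signs on a set $E$ of
observations, and that neither counts an observation outside $E$ at the fit
$\beta$. Their counts then add up to at most $|E|+z(\beta)$, so
\begin{equation}
d(\beta)\le(|E|+p)/2 . \label{pair}
\end{equation}
\vs
\noin\tb{Proof of Proposition 4.1}
\vs
Put $H=2mn^2$ and start from three groups of points.
\begin{itemize}
\item $L$ consists of $(-1,-i)$ and $R$ consists of $(1,-i)$, for
$i=1,\dots,2m$.
\item $M$ consists of $l$ \emph{low} points at $(0,1)$ and $l+2$ \emph{high}
points $(0,jH)$, for $j=1,\dots,l+2$.
\end{itemize}
Move each point by at most $\eps$ to obtain an IGP sample with the following
order from left to right. In $L$ the heights increase, and in $R$ they
decrease. In $M$, leaving aside the lowest high point, high and low points
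alternate, beginning and ending with a high one. We take $\eps$ small, and
$o(1)$ refers to $\eps\to0$. A direction with constant sign on each group is
denoted by its signs on $(L,M,R)$.
\vs
\noin\tb{(i) No fit has depth above $m+l+2$.} If $R$ lies strictly below
$\beta$, apply (\ref{pair}) to $(-,-,-)$ and $(+,+,-)$, with $E=L\cup M$.
This gives $d(\beta)\le m+l+2$. The case where $L$ lies strictly below
$\beta$ is the same.

Otherwise $\beta$ passes on or below a point of $L$ and a point of $R$, so
$M$ lies strictly above it. Then $(-,+,+)$ and $(+,+,-)$ give
$d(\beta)\le2m+1<m+l+2$.
\vs
\noin\tb{(ii) Two deepest fits.} Let $\beta_L$ pass through the lowest high
point and through the point of $L$ that has $m$ points of $L$ below it.
Exactly $(m-1)+(l+1)=m+l$ observations lie above $\beta_L$.

For $t$ different from all the $x_i$, let $W(t)$ be the number of negative
residuals to the left of $t$, minus the number of positive residuals there.
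Across $L$ it rises to $m$ and falls to $1$. Across $M$ it alternates between
$0$ and $1$, ending at $0$. Across $R$ it rises to $2m$. Thus $0\le W\le2m$.

The two directions that change sign at $t$ count $m+l+2+W(t)$ and
$3m+l+2-W(t)$ observations. Hence
\[
k^*=d(\beta_L)=m+l+2=n/2-m+1 .
\]
The fit $\beta_R$, defined with $R$ in place of $L$, is deepest for the same
reason.
\vs
\noin\tb{(iii) The average.} Let $\beta$ be any deepest fit. By (i), one of
$L$ and $R$, say $R$, lies strictly below it. If $L$ lay strictly above
$\beta$, then $(+,+,-)$ and $(+,-,-)$ would give $d(\beta)\le l+2<k^*$. If
$M$ lay strictly above or strictly below $\beta$, then $(+,+,-)$ or $(-,-,-)$
would give $d(\beta)\le2m<k^*$.

So $\beta$ passes on or above a point of each group, and on or below a point
of $M$. Its slope is therefore bounded uniformly in $\eps$. Its height is at
least $-2m-o(1)$ at $x=\pm1$, and at least $1-o(1)$ at $x=0$.

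At most $n^2$ fits are averaged in $\TR$, and $\beta_L,\beta_R$ are among
them. Both have height $H+o(1)$ at $x=0$. Their heights at $x=1$ and $x=-1$,
respectively, are at least $2H-o(1)$. Consequently the height of $\TR$ is at
least
\[
2H/n^2-2m-o(1)=2m-o(1)\ \text{ at }x=\pm1,\qquad
1+(H-1)/n^2-o(1)\ \text{ at }x=0 .
\]
For small $\eps$, the fit $\TR$ lies strictly above $L$, $R$ and the low
points. The direction $(-,-,-)$ counts at most the $l+2=n/2-2m+1$ high
points. \pend
\vs\vs
\noin\tb{Proof of Proposition 4.2}
\vs
Let $v_1,\dots,v_p\in\R^{p-1}$ be the vertices of a regular simplex with
$\sum_jv_j=0$. Let $A$ be the orthogonal map that permutes them cyclically,
and let $g(x,y)=(Ax,y)$. Write a fit as $(a,b)$, with intercept $a$ and slope
$b$. Only the zero vector is fixed by $A$. Hence the fits fixed by $g$ are the
horizontal ones, with $b=0$.
\vs
\noin\tb{(i) Generic $g$-invariant samples are IGP.} Take finitely many
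generators $(\xi_h,\eta_h)$ and their orbits $(A^k\xi_h,\eta_h)$,
$0\le k<p$. The eigenvalues of $A$ are $\omega,\dots,\omega^{p-1}$, where
$\omega=e^{2\pi\mathrm i/p}$. In complex eigen-coordinates, the vector
$(1,A^k\xi_h,\eta_h)$ becomes
\[
(\omega^{k\nu}\zeta_{h\nu})_{\nu=0}^{p},\qquad
\zeta_{h0}=1,\quad \zeta_{hp}=\eta_h .
\]
Choose $p+1$ of these vectors, and let $I_h$ be the set of exponents $k$ used
from generator $h$. Their determinant is homogeneous in each vector
$\zeta_h$. To show that it is not identically zero, we may therefore let
$\zeta_{h0}$ vary as well.

Split $\{0,\dots,p\}$ into blocks $J_h$ of consecutive integers with
$|J_h|=|I_h|$, and let $\zeta_h$ be the indicator of $J_h$. The matrix
becomes block diagonal, with blocks $(\omega^{k\nu})_{k\in I_h,\,\nu\in J_h}$.
Up to nonzero row factors these are Vandermonde matrices with distinct nodes,
so the determinant is nonzero. The same argument with $0\le\nu\le p-1$
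applies to any $p$ of the vectors $(1,A^k\xi_h)$. A nonzero polynomial is
nonzero on a dense open set of real points, which proves the claim.
\vs
\noin\tb{(ii) The sample, and part (A).} Fix distinct numbers
$t_1,\dots,t_m\in[1,2]$. The \emph{skeleton} consists of the following
$n=2pm+2pl$ points:
\begin{itemize}
\item on \emph{edge} $j$, for $j=1,\dots,p$, two copies of each point
$(t_hv_j,-t_h)$;
\item at the \emph{center}, $pl$ copies of $(0,\frac12)$ and $pl$ copies of
$(0,-\frac12)$.
\end{itemize}
The \emph{face} $\gamma_j$ is the fit with intercept $0$ and height $-1$ at
each $v_i$, $i\ne j$. Its height at $v_j$ is $p-1$. It contains every edge
except edge $j$, and lies strictly above edge $j$.

For small $\eps>0$ we perturb the skeleton in two stages. First choose $m+l$
orbits of \emph{sites} in $\R^{p-1}$. The generators are within $\eps^2$ of
$t_1v_1,\dots,t_mv_1$ for the edges, and within $\eps^2$ of $0$ for the
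center. By (i), we can make any $p$ sites affinely independent. Over each
site place two observations, called \emph{twins}. Their heights are
$-t_h\pm\eps$ on an edge and $\pm\frac12$ at the center. The face $\gamma_1$
passes strictly between the twins at the center and on every edge but the
first.

Second, move the $2(m+l)$ generators of this sample by a much smaller amount,
so that it becomes IGP and stays $g$-invariant. If the amount is small
enough, $\gamma_1$ still separates the same twins. Also, no hyperplane of
$\R^{p-1}$ then meets $p$ of the segments that join the $x$-coordinates of
twins. Call the resulting sample $Z_\eps$. It tends to the skeleton as
$\eps\to0$.

Any direction has the same strict sign at both twins of all but at most $p-1$
pairs. From each such pair that is separated by $\gamma_1$, it counts one
observation. Therefore
\begin{equation}
k^*\ge d(\gamma_1)\ge(p-1)m+pl-(p-1)=n/2-m-p+1 . \label{face}
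\end{equation}

\noin\tb{(iii) Fits passing below the apex.} Suppose that $\eps\to0$ along a
sequence and that $\beta_\eps\to\beta=(a,b)$ with $a<0$. Let $B$ be the
number of center points on or below $\beta_\eps$. For small $\eps$ we have
$B\le pl$, and we claim that
\begin{equation}
(p+1)\,d(\beta_\eps)\le n+(p-1)B+2p^2+p . \label{below}
\end{equation}
Use the $p+1$ directions $f_0=(-1,0)$ and $f_j=\gamma_j-\beta$,
$j=1,\dots,p$. Let $r$ denote the residual of $\beta$ at a skeleton point. On
edge $i\ne j$ we have $w^{\top}f_j=r$, and on edge $j$ we have
$w^{\top}f_j>r$. At the center, $w^{\top}f_j=-a>0$. For small $\eps$, the
observations are thus counted as follows.
\begin{itemize}
\item A point of edge $j$ with $r>0$ is counted only by $f_0$. One with $r<0$
is counted at most by $f_j$.
\item Since $a\ne0$, we have $r=0$ at no more than one $t_h$ on each edge.
This concerns at most $2p$ points, each counted at most $p+1$ times.
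\item A center point is counted once if it is above $\beta_\eps$, $p$ times
if it is below, and $p+1$ times if it is on $\beta_\eps$. At most $p$ points
are on $\beta_\eps$.
\end{itemize}
Adding the $p+1$ counts gives (\ref{below}).
\vs
\noin\tb{(iv) For small $\eps$, every deepest fit has intercept above
$-1/4$.} Suppose not. Then along a sequence $\eps\to0$ there are deepest fits
$\beta_\eps$ with intercept at most $-1/4$.

\emph{Case I: the fits are bounded.} Pass to a convergent subsequence. By
(\ref{below}) with $B\le pl$,
\[
d(\beta_\eps)<\frac{2p}{p+1}\,m+pl+2p .
\]
For $p\ge3$ we have $p-1-2p/(p+1)\ge1/2$. Since $m\ge6p$, this contradicts
(\ref{face}).

\emph{Case II: the fits are unbounded.} Pass to a subsequence with
$\|\beta_\eps\|\to\infty$ and $\beta_\eps/\|\beta_\eps\|\to u$. Let $E$ be
the set of observations whose skeleton point has $w^{\top}u=0$. Outside $E$,
the residuals eventually have the sign of $-w^{\top}u$. For a small fixed
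$\tau>0$, the directions $-u\pm\tau(1,0)$ then satisfy the conditions of
(\ref{pair}).

If $u$ has a nonzero intercept, then $|E|\le2p$. Otherwise $E$ consists of
the center and at most $p-2$ edges, because any $p-1$ of the $v_j$ are
linearly independent. In both cases $|E|\le2(p-2)m+2pl$. So
$d(\beta_\eps)\le(p-2)m+pl+p/2$, which again contradicts (\ref{face}).
\vs
\noin\tb{(v) Part (B).} The sample is $g$-invariant, so an equivariant
estimator returns a horizontal fit. If this fit is a convex combination of
deepest fits, its height exceeds $-1/4$ by (iv). It then lies strictly above
all observations except possibly the $pl$ upper center points. The direction
$f_0$ gives depth at most $pl=n/2-pm$. For $l=0$ there are no center points.
\vs
\noin\tb{(vi) Part (C).} It remains to bound the depth of a horizontal fit of
arbitrary height $a$, for small $\eps$.

If $a<-3$, the fit lies below all observations and has depth $0$.

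If $-3\le a\le-3/4$, all center points lie above it. Inequality (\ref{below})
with $B=0$ gives depth at most $n/(p+1)+2p$. This holds for all such $a$ at
once when $\eps$ is small, since a sequence of exceptions would have a
convergent subsequence.

If $a>-3/4$, all edge points lie below the fit. The direction
$\gamma_1+(\frac12,0)$ is positive on the center and on the first edge, and
negative on the other edges. Apply (\ref{pair}) to this direction and $f_0$,
with $E$ the center together with the first edge. The depth is at most
\[
m+pl+p/2=n/2-(p-1)m+p/2 .
\]
Thus $Z_\eps$ satisfies (A), (B) and (C) for all small $\eps$. \pend

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Amenta, N., Bern, M., Eppstein, D. and Teng, S.-H. (2000). Regression
depth and center points. \emph{Discrete Comput. Geom.} 23, 305--323.
\item Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location
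estimates based on halfspace depth and projected outlyingness.
\emph{Ann. Statist.} 20, 1803--1827.
\item Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem.
\emph{Duke Math. J.} 8, 457--459.
\item Karasev, R. N. (2008). Dual theorems on central points and their
generalizations. \emph{Sb. Math.} 199, 1459--1479.
\item Mizera, I. (2002). On depth and deep points: a calculus.
\emph{Ann. Statist.} 30, 1681--1736.
\item Rousseeuw, P. J. and Hubert, M. (1999). Regression depth.
\emph{J. Amer. Statist. Assoc.} 94, 388--402.
\item Rousseeuw, P. J. and Leroy, A. M. (1987). \emph{Robust Regression and
Outlier Detection}. Wiley, New York.
\item Schnider, P. and Sober\'on, P. (2023). Combinatorial depth measures for
hyperplane arrangements. arXiv:2302.07768.
\item Van Aelst, S. and Rousseeuw, P. J. (2000). Robustness of deepest
regression. \emph{J. Multivariate Anal.} 73, 82--106.
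\item Van Aelst, S., Rousseeuw, P. J., Hubert, M. and Struyf, A. (2002). The
deepest regression method. \emph{J. Multivariate Anal.} 81, 138--166.
\item van Kreveld, M., Mitchell, J. S. B., Rousseeuw, P., Sharir, M.,
Snoeyink, J. and Speckmann, B. (2008). Efficient algorithms for maximum
regression depth. \emph{Discrete Comput. Geom.} 39, 656--677.
\item Zuo, Y. (2019). Depth induced regression medians and uniqueness.
arXiv:1906.10461.
\item Zuo, Y. (2020). Non-asymptotic robustness analysis of regression depth
median. arXiv:2009.00646.
\end{list}
}

\end{document}
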